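\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\begin{document}

\title[Sharp Interlaced Mixing Rates for INAR(1) Models]{On Sharp Interlaced Mixing Rates for INAR(1) Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a strictly stationary INAR(1) process with thinning parameter $a$ and Poisson innovations of mean $\lambda$, the interlaced mixing coefficient $\rho^*(n)$ is strictly decreasing in $\lambda$, with limits $4a^n/(1+a^n)^2$ at $0$ and $2a^n/(1+a^{2n})$ at $\infty$. Its excess over the latter value is determined asymptotically as $a^n\to0$, uniformly in $\lambda$. In particular, $\rho^*(n)\sim 2a^n$ for fixed $a$ and $\lambda$. Every other nonzero innovation law with finite variance gives $\liminf_n a^{-n}\rho^*(n)>2$.
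\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

The INAR(1) model of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA} is an autoregression for counts, in which multiplication by a constant $a\in(0,1)$ is replaced by binomial thinning. Schweer and Wei\ss\ \cite{SW} proved absolute regularity, at an exponential rate, for a class of these models. Bradley \cite{Br} then proved that with Poisson innovations the stationary process is $\rho^*$-mixing (``interlaced $\rho$-mixing''). He observed that his bound on the rate does not involve the mean $\lambda$ of the innovations, and he left other innovation laws for further study.

The proof in \cite{Br} splits the process into independent pure death chains, one for each time of arrival, and applies the theorem of Cs\'aki and Fischer \cite{CF}. Together with the comparison of dependence coefficients in \cite{Pe2}, it bounds the $n$th coefficient by a multiple of $na^{n/2}$. That route cannot give less than $a^{n/2}$, which is the correlation between times $0$ and $n$ in one of the death chains.

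This note determines how far Bradley's theorem can be sharpened. We find the best bound that is free of $\lambda$, for every $a$ and $n$. The coefficient itself turns out to depend on $\lambda$, and it is always strictly larger than for the Gaussian autoregression with the same correlations. We find the asymptotic size of that excess. Finally, we show that any other nonzero innovation law of finite variance gives a strictly worse leading constant.

We first fix notation. Write $\N$ for the positive integers and $\overline\N:=\N\cup\{0\}$. The maximal correlation $\rho(\cA,\cB)$ of two $\sigma$-fields is the least upper bound of the correlations between square-integrable random variables measurable with respect to $\cA$ and to $\cB$. Given a strictly stationary sequence $X=(X_k,k\in\Z)$, put $X_S:=(X_k,k\in S)$ and
\[
\rho^*(X,n):=\sup\big\{\rho(\sigma(X_S),\sigma(X_T)):\ \emptyset\ne S,T\subset\Z,\ \dist(S,T)\ge n\big\},\qquad n\in\N .
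\]
Keeping only $S=(-\infty,0]$ and $T=[n,\infty)$ gives the usual coefficient $\rho(X,n)$. See \cite{Br07} for background.

\begin{definition}\label{df1.1}
Suppose $a\in(0,1)$, and $V$ is an $\overline\N$-valued random variable with $0<EV<\infty$. At each integer time a group of individuals arrives. The group sizes (the ``innovations'') are independent copies of $V$. An individual is present at its arrival time, and survives each further step with probability $a$, independently of everything else. Let $X_k$ be the number present at time $k$. The strictly stationary Markov chain $X=(X_k,k\in\Z)$ is the ``INAR(1) process'' with parameter $a$ and innovation $V$. When $V$ is Poisson with mean $\lambda$, we call $X$ the ``Poisson INAR(1) process'' with parameters $(a,\lambda)$.
\end{definition}

In the Poisson case, $X$ has the law of the process studied in \cite{Br}. We shall use throughout the abbreviations
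\begin{equation}\label{eq1.1}
q:=a^n,\qquad \mu:=\frac{\lambda}{1-a},\qquad G:=\frac{2q}{1+q^2},\qquad R:=\frac{4q}{(1+q)^2}.
\end{equation}
Each $X_k$ is Poisson with mean $\mu$. Also $\rho(X,n)=q$ for every $\lambda$, since the maximal correlation of a bivariate Poisson pair is its ordinary correlation (see e.g.\ \cite{CC}). The number $G$ is the value of $\rho^*(\cdot,n)$ for the Gaussian AR(1) process with parameter $a$. That fact, for which no novelty is claimed, can be read off from \cite{KR} and the linear computations in Lemmas \ref{lm2.2}(B) and \ref{lm4.2} below.

\begin{theorem}\label{th1.2}
Suppose $a\in(0,1)$ and $n\in\N$, and $X$ is the Poisson INAR(1) process with parameters $(a,\lambda)$. Then $\rho^*(X,n)$ is a strictly decreasing function of $\lambda\in(0,\infty)$, and
\[
\lim_{\lambda\to0}\rho^*(X,n)=\frac{4a^n}{(1+a^n)^2},\qquad
\lim_{\lambda\to\infty}\rho^*(X,n)=\frac{2a^n}{1+a^{2n}}.
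\]
Thus $G<\rho^*(X,n)<R$ for every $\lambda$, and neither bound can be improved to another one free of $\lambda$. In particular, $\rho^*(X,1)<1$.
\end{theorem}

For small $q$ these two limits are close to $4q$ and $2q$. To describe the passage between them, define for $\kappa\in[0,1]$ the matrix
\[
J_\kappa:=\begin{pmatrix}
2&\kappa^{1/2}&&\\
\kappa^{1/2}&2\kappa&\kappa^{3/2}&\\
&\kappa^{3/2}&2\kappa^2&\ddots\\
&&\ddots&\ddots
\end{pmatrix},
\]
with rows and columns indexed by $\overline\N$. Let $\Lambda(\kappa)$ be its operator norm on square-summable sequences. The function $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=2$, $\Lambda(1)=4$, and $\Lambda(\kappa)>2$ for $\kappa>0$ (Lemma \ref{lm2.4}).

\begin{theorem}\label{th1.3}
Suppose $X$ is the Poisson INAR(1) process with parameters $(a,\lambda)$, and put $\kappa:=q^2/(q^2+\mu)$.

(A) For each $\varepsilon>0$ there exists $q_0>0$ such that, for all $a$ and $n$ with $a^n\le q_0$ and all $\lambda>0$,
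\[
1-\varepsilon\le\frac{\rho^*(X,n)-G}{q\,(\Lambda(\kappa)-2)}\le1+\varepsilon .
\]

(B) There are absolute constants $c,C>0$ such that, whenever $q+q^2/\mu\le c$,
\[
\Big|\rho^*(X,n)-G-\frac{q^3}{2\mu}\Big|\le C\Big(q+\frac{q^2}{\mu}\Big)\frac{q^3}{\mu}.
\]
In particular, for fixed $a$ and $\lambda$, as $n\to\infty$,
\[
\rho^*(X,n)=2a^n+\Big(\frac{1-a}{2\lambda}-2\Big)a^{3n}+O(a^{4n}).
\]
\end{theorem}

So for fixed $a$ and large $n$, the ratio $\rho^*(X,n)/\rho(X,n)$ falls from $4$ to $2$ as $\lambda$ passes through the scale $a^{2n}$.

\begin{theorem}\label{th1.4}
Suppose $X$ is the INAR(1) process with parameter $a\in(0,1)$ and an innovation $V$ such that $0<EV^2<\infty$. Put $\pi(x):=P(X_0=x)$, $\sigma^2:=\Var X_0$, and
\[
\cI:=\sum_{x:\,\pi(x)>0}\frac{(\pi(x-1)-\pi(x))^2}{\pi(x)}\in(0,\infty].
\]
Then
\[
\liminf_{n\to\infty}a^{-n}\rho^*(X,n)\ge1+\sigma\sqrt{\cI}.
\]
The right side is strictly greater than $2$ unless $V$ is Poisson. Hence, among these processes, $\rho^*(X,n)\sim2a^n$ if and only if $V$ is Poisson.
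\end{theorem}

We do not obtain a closed formula for $\rho^*(X,n)$ at fixed $(a,\lambda,n)$, nor an upper bound to match Theorem \ref{th1.4} for non-Poisson innovations.

The main tool is the Poisson chaos expansion, in the form given by Last and Penrose \cite{LP}. The bound $\rho^*(X,n)\le R$ uses the principle that, for complete observations of Poisson points, maximal correlation is governed by the intensity measure. Chang and Chen \cite[Theorem 1.2]{CC} prove that principle for L\'evy processes, and note that the correlation can drop when only sums are observed. The main work here is to measure that drop, uniformly in $S$ and $T$. It rests on the fact that counts cannot distinguish one long-lived individual from several short-lived ones in succession. General bounds of a different kind for interlaced families are in Peyre \cite{Pe1}. Our proof of monotonicity compares orthogonal expansions degree by degree, an idea used by Dembo, Kagan and Shepp \cite{DKS}. The quantity $\cI$, and its use in characterizing the Poisson law, come from \cite{JM} and \cite{Ka}.

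Theorems \ref{th1.2} and \ref{th1.3} are proved in Sections \ref{sc2}--\ref{sc5}, and Theorem \ref{th1.4} in Section \ref{sc6}.

\section{Preliminaries}\label{sc2}

Until the end of Section \ref{sc5}, $X$ is a Poisson INAR(1) process. We shall need the inequality
\begin{equation}\label{eq2.1}
G-R^2=\frac{2q(1-q)^4}{(1+q^2)(1+q)^4}>0 .
\end{equation}

Record each individual by its lifetime, an integer interval $I=[b,d]$ with $b\le d$. The numbers $\eta(I)$ of individuals with the various lifetimes are independent Poisson variables with means $\nu(I):=\lambda(1-a)a^{d-b}$. Thus $\eta$ is a Poisson process with intensity $\nu$, and $X_k=\sum_{I\ni k}\eta(I)$. For $s\le t$, let $e_{s,t}(I):=\one\{b\le s,\ d\ge t\}$. Summing geometric series gives
\begin{equation}\label{eq2.2}
\int e_{s,t}\,d\nu=\mu a^{t-s}.
\end{equation}

By the usual approximation, $\rho^*(X,n)$ is the supremum of $\Cov(f(X_S),g(X_T))$ over finite sets $S,T$ with $\dist(S,T)\ge n$ and bounded functions $f,g$ for which both variances are $1$. In Sections \ref{sc2} and \ref{sc3}, such a pair of finite sets is fixed. Every definition made for $S$ applies to $T$ as well.

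List $S\cup T$ in increasing order, and split the list into maximal strings lying in just one of the two sets. These strings are the ``blocks''; the $S$-blocks and $T$-blocks alternate. Call the $S$-blocks $B_1,B_2,\dots$, from left to right. A point of $T$ lies between any two of them, so
\begin{equation}\label{eq2.3}
\min B_{i+1}-\max B_i\ge2n .
\end{equation}

A ``trace'' is a nonempty set of the form $A=I\cap S$. Its ``level'' $\ell(A)$ is one less than the number of $S$-blocks that it meets. Let $s$ and $t$ be its least and greatest elements. Let $s^-$ be the predecessor of $s$ in $S$, and $t^+$ the successor of $t$, taken to be $-\infty$ or $\infty$ if there is none. Then $I\cap S=A$ means $s^-<b\le s$ and $t\le d<t^+$. So the ``mass'' of $A$ is
\begin{equation}\label{eq2.4}
m(A):=\nu\{I:I\cap S=A\}=\mu a^{t-s}(1-a^{s-s^-})(1-a^{t^+-t}).
\end{equation}

Let $H_S\subset L^2(\nu)$ consist of the functions of $I\cap S$ that vanish when $I\cap S=\emptyset$. We regard them also as functions of the trace. By inclusion--exclusion, $H_S$ is spanned by the $e_{s,t}$ with $s,t\in S$. Let $H_S^\circ$ be the span of those $e_{s,t}$ for which $s$ and $t$ lie in the same $S$-block. For $h\in H_S$, put
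\[
N_\ell(h):=\Big(\sum_{A:\,\ell(A)=\ell}m(A)h(A)^2\Big)^{1/2},\qquad N(h):=(N_\ell(h),\ \ell\in\overline\N).
\]

For bounded $f$ on $\overline\N^S$ and $k\in\N$, define the symmetric function
\begin{equation}\label{eq2.5}
f_k(I_1,\dots,I_k):=\sum_{K\subset\{1,\dots,k\}}(-1)^{k-|K|}\,Ef\Big(X_S+\sum_{j\in K}\one_{I_j\cap S}\Big).
\end{equation}
It depends only on the sets $I_j\cap S$, and vanishes if one of them is empty. Hence $f_k\in H_S^{\otimes k}$. It is the expected $k$th order difference of $f(X_S)$ under addition of the points $I_1,\dots,I_k$ to $\eta$. The next lemma is therefore a special case of \cite[Theorem 1.1]{LP}.

\begin{lemma}\label{lm2.1}
For bounded $f$ on $\overline\N^S$ and $g$ on $\overline\N^T$, with inner products and norms in $L^2(\nu^k)$,
\[
\Cov(f(X_S),g(X_T))=\sum_{k\ge1}\frac{\ip{f_k}{g_k}}{k!},\qquad
\Var f(X_S)=\sum_{k\ge1}\frac{\|f_k\|^2}{k!}.
\]
\end{lemma}

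\begin{lemma}\label{lm2.2}
(A) If $h\in H_S$ and $h'\in H_T$, then $|\ip h{h'}|\le R\|h\|\|h'\|$.

(B) If $h\in H_S^\circ$ and $h'\in H_T^\circ$, then $|\ip h{h'}|\le G\|h\|\|h'\|$.
\end{lemma}

\begin{proof}
Extend $\nu$ to all $(b,d)\in\Z^2$ by the same formula. For any $(s,t)\in\Z^2$, let $\xi_{s,t}$ be the indicator of $\{b\le s,d\ge t\}$, scaled to have norm $1$. For $s\le t$ it is a multiple of $e_{s,t}$. Formula (\ref{eq2.2}) now holds for all $s,t$, and gives
\[
\ip{\xi_{s,t}}{\xi_{s',t'}}=r^{|s-s'|}\,r^{|t-t'|},\qquad r:=a^{1/2}.
\]
Hence $U_1\xi_{s,t}:=\xi_{s+n,t}$ and $U_2\xi_{s,t}:=\xi_{s,t+n}$ define invertible isometries of the span of these vectors.

If $|k|\ge n$, then $r^{|k+n|}+r^{|k-n|}=(q^{1/2}+q^{-1/2})r^{|k|}$. In (A), both index differences are at least $n$ in absolute value. So by bilinearity
\[
\ip h{(U_1+U_1^{-1})(U_2+U_2^{-1})h'}=(q^{1/2}+q^{-1/2})^2\ip h{h'}=(4/R)\ip h{h'}.
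\]
The operator on the left has norm at most $4$, which proves (A).

In (B), the two index differences also have the same sign. With $U:=U_1U_2$ we get $\ip h{(U+U^{-1})h'}=(q+q^{-1})\ip h{h'}=(2/G)\ip h{h'}$, which proves (B).
\end{proof}

Part (A) says that the orthogonal projection from $H_S$ to $H_T$ has norm at most $R$. Taking tensor powers,
\begin{equation}\label{eq2.6}
|\ip{f_k}{g_k}|\le R^k\|f_k\|\|g_k\|\qquad(k\in\N).
\end{equation}
Put $y(f):=(\sum_{k\ge2}\|f_k\|^2/k!)^{1/2}$. Since $R<1$, Lemma \ref{lm2.1} and Cauchy--Schwarz now yield
\begin{equation}\label{eq2.7}
\Cov(f(X_S),g(X_T))\le\ip{f_1}{g_1}+R^2y(f)y(g),\qquad\text{and}\qquad\rho^*(X,n)\le R.
\end{equation}

\begin{lemma}\label{lm2.3}
If $h\in H_S$ and $h'\in H_T$, then $|\ip h{h'}|\le q\,\ip{N(h)}{J_1N(h')}$.
\end{lemma}

\begin{proof}
Only intervals meeting both $S$ and $T$ contribute. Give such an interval $I$ the type $SS$, $ST$, $TS$ or $TT$, according to the sets containing the least and greatest points of $I\cap(S\cup T)$. For types $ST$ and $TS$, the traces $I\cap S$ and $I\cap T$ have equal levels. For type $SS$ the level of $I\cap S$ is greater by one, and for type $TT$ it is smaller by one.

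Fix a trace $A$ on $S$, with extreme points $s\le t$. On the rectangle $\{I:I\cap S=A\}$, the measure $\nu$ is a product, with weights proportional to $a^{-b}$ and $a^d$. The requirement $b\le s-n$ retains at most the fraction $q$ of its mass. So does $d\ge t+n$, and the two together retain at most $q^2$. The first requirement holds when the type begins with $T$, and the second when it ends with $T$. The same is true with $S$ and $T$ interchanged.

Apply Cauchy--Schwarz for each type and level. Type $ST$ at level $\ell$ contributes at most $q^{1/2}N_\ell(h)\cdot q^{1/2}N_\ell(h')$, and so does type $TS$. Type $SS$, with levels $\ell+1$ and $\ell$, contributes at most $N_{\ell+1}(h)\cdot qN_\ell(h')$. Type $TT$ contributes at most $qN_\ell(h)\cdot N_{\ell+1}(h')$. Summing over $\ell$ gives the result.
\end{proof}

We shall use twice the elementary fact that, for $\alpha>\beta\ge0$ and $\gamma\ge0$,
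\begin{equation}\label{eq2.8}
\left\|\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix}\right\|\le\alpha+\frac{\gamma^2}{\alpha-\beta}.
\end{equation}

\begin{lemma}\label{lm2.4}
The function $\Lambda$ is continuous and nondecreasing on $[0,1]$. It satisfies $\Lambda(1)=4$, $\Lambda(\kappa)>2$ for $\kappa>0$, and $\Lambda(\kappa)=2+\kappa/2+O(\kappa^2)$ as $\kappa\to0$.
\end{lemma}

\begin{proof}
The entries of $J_\kappa$ are nonnegative. So $\Lambda(\kappa)$ is the supremum of $\ip v{J_\kappa v}$ over finitely supported unit vectors $v\ge0$. Hence $\Lambda$ is nondecreasing and lower semicontinuous, and therefore continuous at $1$. The row sums of $J_1$ are at most $4$, and long constant vectors show that $\Lambda(1)=4$. Next, $J_\kappa=D_\kappa J_1D_\kappa$, where $D_\kappa:=\operatorname{diag}(\kappa^{\ell/2})$ is norm continuous on $[0,1)$. This gives continuity there.

The upper left $2\times2$ corner shows that $\Lambda(\kappa)\ge1+\sqrt{1+\kappa}$. Deleting the first row and column of $J_\kappa$ leaves $\kappa J_\kappa$, of norm at most $4\kappa$. So (\ref{eq2.8}) gives $\Lambda(\kappa)\le2+\kappa/(2-4\kappa)$ for $\kappa<1/2$.
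\end{proof}

\section{Two Upper Bounds}\label{sc3}

So far we have not used the fact that $f$ sees only the counts. It enters through the following identity. For a nonempty set $\omega$ of traces, write $m(\omega):=\prod_{C\in\omega}m(C)$, and let $f[\omega]$ be the value of $f_{|\omega|}$ at the members of $\omega$. If a trace $A$ is the disjoint union of the members of $\omega$, then
\begin{equation}\label{eq3.1}
f_1(A)=\sum_{\emptyset\ne\omega'\subset\omega}f[\omega'] .
\end{equation}
Indeed, by (\ref{eq2.5}) and M\"obius inversion, the right side equals $Ef(X_S+\sum_{C\in\omega}\one_C)-Ef(X_S)$, and $\sum_{C\in\omega}\one_C=\one_A$. Also, by Lemma \ref{lm2.1} and the symmetry of $f_k$,
\begin{equation}\label{eq3.2}
\sum_\omega m(\omega)f[\omega]^2\le\Var f(X_S),\qquad
\sum_{|\omega|=2}m(\omega)f[\omega]^2\le y(f)^2 .
\end{equation}

Suppose a trace $A$ meets both $B_i$ and $B_{i+1}$. We may ``cut'' it between these blocks into two traces $A'$ and $A''$. Let $p:=a^{\min B_{i+1}-\max B_i}$, so that $p\le q^2$ by (\ref{eq2.3}). Then (\ref{eq2.4}) gives
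\begin{equation}\label{eq3.3}
\frac{m(A')m(A'')}{m(A)}=\frac{\mu(1-p)^2}{p}\ge\theta:=\frac{\mu(1-q^2)^2}{q^2}.
\end{equation}
Thus large values of $f_1$ on long traces force some variance into the terms of higher order. The two lemmas of this section exploit this for large $\theta$ and for small $\mu$, respectively. Put
\[
\tau:=\frac{(1-q)^{-2}-1}{1-q^2},\qquad \chi:=q(1+8\tau),\qquad
\delta:=\frac{\theta^{-1/2}}{(1-q)(1-q^2)},\qquad \beta:=R^2+R\delta^2 .
\]

\begin{lemma}\label{lm3.1}
Suppose $f$ and $g$ are bounded, and $f(X_S)$ and $g(X_T)$ have variance $1$. Write $y:=y(f)$ and $y':=y(g)$. Then there exist $x,x'\ge0$ with $x^2+y^2\le1$ and $x'^2+y'^2\le1$ such that
\begin{equation}\label{eq3.4}
\Cov(f(X_S),g(X_T))\le Gxx'+\chi\delta\,(xy'+yx')+\beta yy'.
\end{equation}
Consequently, if $\beta<G$, then
\begin{equation}\label{eq3.5}
\rho^*(X,n)\le G+\frac{\chi^2\delta^2}{G-\beta}.
\end{equation}
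\end{lemma}

\begin{proof}
\emph{Trimming.} For $j,k\in\overline\N$, trim a trace $A$ by removing its points in the first $j$ and the last $k$ of the blocks that it meets. For $h\in H_S$, let $\Theta_{j,k}h(A)$ be the value of $h$ at the trimmed trace, or $0$ if nothing is left. We claim that
\begin{equation}\label{eq3.6}
\|\Theta_{j,k}h\|\le(1-q^2)^{-1}q^{j+k}\|h\|.
\end{equation}
Fix a trace $C$ with least point $s$. Compare the intervals whose traces trim to $C$ with the rectangle $\{I:I\cap S=C\}$. If $j=0$, the constraint on $b$ is the same for both. If $j\ge1$ and such intervals exist, then $s$ is the least point of a block. By (\ref{eq2.3}) they satisfy $b\le s-2nj$, whereas the rectangle allows every $b\in(s-2n,s]$. The ratio of the sums of $a^{-b}$ over those two ranges is $q^{2j}/(1-q^2)$. The endpoint $d$ is treated in the same way. So these intervals have total measure at most $(1-q^2)^{-2}q^{2j+2k}m(C)$, and (\ref{eq3.6}) follows.

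For $h\in H_S$, define $h^\circ(A):=\sum_ih(A\cap B_i)$, where $h(\emptyset)=0$. Its $i$th summand lies in $H_{B_i}$, so $h^\circ\in H_S^\circ$. Checking on the generators $e_{s,t}$ shows that $h^\circ=h$ when $h\in H_S^\circ$. Let $h^0$ agree with $h$ at level $0$ and vanish elsewhere. Then $h^\circ=\sum_{j,k\ge0}\Theta_{j,k}h^0$, so (\ref{eq3.6}) gives
\begin{equation}\label{eq3.7}
\|h^\circ-h^0\|\le\tau N_0(h).
\end{equation}

\emph{The distance from $f_1$ to $H_S^\circ$.} If $C$ has positive level, cut it after its first block into $C'$ and $C''$, and put $\Delta(C):=f_2(C',C'')$. Put $\Delta(C):=0$ at level $0$. Distinct traces $C$ give distinct sets $\{C',C''\}$. Hence $\|\Delta\|^2\le\theta^{-1}y^2$ by (\ref{eq3.3}) and (\ref{eq3.2}). By (\ref{eq3.1}), $f_1(C)=f_1(C')+f_1(C'')+\Delta(C)$. Removing the blocks one at a time, we get $f_1-f_1^\circ=\sum_{j\ge0}\Theta_{j,0}\Delta$. So by (\ref{eq3.6}),
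\begin{equation}\label{eq3.8}
\dist(f_1,H_S^\circ)\le\|f_1-f_1^\circ\|\le\delta y .
\end{equation}

\emph{The cross terms.} Suppose $u\in H_S$ is a unit vector orthogonal to $H_S^\circ$, and $v\in H_T^\circ$ is a unit vector. Then $0=\ip u{u^\circ}=N_0(u)^2+\ip u{u^\circ-u^0}$, so $N_0(u)\le\tau$ by (\ref{eq3.7}). Since $v=v^\circ$, (\ref{eq3.7}) also gives $\sum_{\ell\ge1}N_\ell(v)^2\le\tau^2$.

In $\ip{N(u)}{J_1N(v)}$, replace the coordinate $N_0(u)$ by zero, and then replace all coordinates $N_\ell(v)$, $\ell\ge1$, by zero. Each of these two operations changes the value by at most $4\tau$. What remains is $N_1(u)N_0(v)\le1$. Hence, by Lemma \ref{lm2.3},
\begin{equation}\label{eq3.9}
|\ip uv|\le\chi .
\end{equation}
The same holds with $S$ and $T$ interchanged.

\emph{Conclusion.} Split $f_1$ into its orthogonal projection on $H_S^\circ$, of norm $x$, and a remainder. The remainder has norm at most $\delta y$ by (\ref{eq3.8}), and $x^2+y^2\le1$ by Lemma \ref{lm2.1}. Split $g_1$ likewise. Lemma \ref{lm2.2} and (\ref{eq3.9}) give
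\[
\ip{f_1}{g_1}\le Gxx'+\chi\delta(xy'+yx')+R\delta^2yy'.
\]
With (\ref{eq2.7}), this proves (\ref{eq3.4}). None of the constants depends on $S$ or $T$, so (\ref{eq3.5}) follows from (\ref{eq2.8}).
\end{proof}

\begin{lemma}\label{lm3.2}
Along any sequence of parameters $(a,\lambda,n)$ such that $q\to0$, $\mu\to0$, and $q^2/(q^2+\mu)\to\kappa_0$, one has $\limsup\rho^*(X,n)/q\le\Lambda(\kappa_0)$.
\end{lemma}

\begin{proof}
Fix $L\in\N$, and put $\gamma:=[2^{L+1}(e^{(4L+2)\mu}-1)]^{1/2}$. We first show that, if $f$ is bounded and $\Var f(X_S)=1$, then
\begin{equation}\label{eq3.10}
\sum_{\ell\ge0}(1+\theta)^{\min(\ell,L)}N_\ell(f_1)^2\le(1+\gamma)^2.
\end{equation}

A trace $A$ crosses $\ell(A)$ gaps between $S$-blocks. Cut it at any subset, possibly empty, of the first $\min(\ell(A),L)$ of these gaps. Let $\cP$ be the family of all sets $\omega$ of pieces that arise in this way, as $A$ varies. Each $\omega\in\cP$ has at most $L+1$ members, and determines its trace $A=\bigcup\omega$. By (\ref{eq3.3}), each cut multiplies the mass by at least $\theta$. Hence
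\[
\sum_{\omega\in\cP:\ \bigcup\omega=A}m(\omega)\ge(1+\theta)^{\min(\ell(A),L)}m(A).
\]
So the left side of (\ref{eq3.10}) is at most $\sum_{\omega\in\cP}m(\omega)f_1(\bigcup\omega)^2$.

By (\ref{eq3.1}), $f_1(\bigcup\omega)=f[\omega]+\psi(\omega)$, where $\psi(\omega)$ is the sum of $f[\omega']$ over the nonempty proper subsets $\omega'$ of $\omega$. In view of (\ref{eq3.2}) and Minkowski's inequality, it is enough to prove that $\sum_{\cP}m(\omega)\psi(\omega)^2\le\gamma^2$. By Cauchy--Schwarz,
\[
\sum_{\omega\in\cP}m(\omega)\psi(\omega)^2\le2^{L+1}\sum_{\omega'}m(\omega')f[\omega']^2\sum_{\omega\in\cP:\ \omega\supsetneq\omega'}m(\omega\setminus\omega').
\]
Fix $\omega'$, and let $B_i$ be the first block met by its members. If $\omega\in\cP$ properly contains $\omega'$, then each member of $\omega$ is adjacent to a cut. It therefore contains the least or greatest point of some $B_j$ with $|j-i|\le L$. There are at most $4L+2$ such points, and the traces containing a given point have total mass $\mu$. So the inner sum is at most $e^{(4L+2)\mu}-1$. Another use of (\ref{eq3.2}) completes the proof of (\ref{eq3.10}).

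Let $D_{\kappa,L}:=\operatorname{diag}(\kappa^{\min(\ell,L)/2})$, and $\kappa':=1/(1+\theta)$. Apply (\ref{eq3.10}) to both $f$ and $g$, and use (\ref{eq2.7}), Lemma \ref{lm2.3}, and $R\le4q$. The result is
\[
\rho^*(X,n)\le q(1+\gamma)^2\|D_{\kappa',L}J_1D_{\kappa',L}\|+16q^2.
\]
Along the given sequence, $\gamma\to0$ and $\kappa'\to\kappa_0$. Hence $\limsup\rho^*(X,n)/q\le\|D_{\kappa_0,L}J_1D_{\kappa_0,L}\|$. As $L\to\infty$, $D_{\kappa_0,L}\to D_{\kappa_0}$ in norm (the two are equal if $\kappa_0=1$). The lemma follows.
\end{proof}

\section{Two Lower Bounds}\label{sc4}

Both lower bounds use the even and odd terms of the sequence $Z_j:=X_{jn}$. Given $Z_j=x$, the variable $Z_{j+k}$ is the sum of independent binomial $(x,p)$ and Poisson $(\mu(1-p))$ variables, where $p=q^k$. Thus, after removal of the common factor $e^{-\mu(1-p)}$, the $k$-step probabilities for
\begin{equation}\label{eq4.1}
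0\to0,\quad0\to1,\quad1\to0,\quad1\to1\quad\text{are}\quad1,\quad\mu(1-p),\quad1-p,\quad p+\mu(1-p)^2 .
\end{equation}

\begin{lemma}\label{lm4.1}
Along any sequence of parameters $(a,\lambda,n)$ such that $q\to q_*\in[0,1)$, $\mu/q\to0$, and $\kappa:=q^2/(q^2+\mu)\to\kappa_0$, one has
\[
\liminf\rho^*(X,n)/q\ge\Lambda(\kappa_0)/(1+q_*)^2.
\]
\end{lemma}

\begin{proof}
Fix integers $L\ge1$ and $M\ge2$, and a unit vector $v\ge0$ supported on $\{0,\dots,L\}$. Constants in this proof may depend on $L$ and $M$. Let $S$ and $T$ be the sets of even and of odd integers in $[-1,2M+2L+2]$.

For $1\le j\le2M$ and $0\le\ell\le L$, put $A(j,\ell):=\{j,j+2,\dots,j+2\ell\}$. Let $E(j,\ell)$ be the event $\{Z_S=\one_{A(j,\ell)}\}$ if $j$ is even, and $\{Z_T=\one_{A(j,\ell)}\}$ if $j$ is odd. The pattern of ones is preceded and followed by a zero. So (\ref{eq4.1}), with $p=q^2$, gives
\[
P(E(j,\ell))\le w_\ell:=\mu(1-q^2)^2(q^2+\mu)^\ell .
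\]
Let $F$ be the sum of the variables $v_\ell w_\ell^{-1/2}\one_{E(j,\ell)}$ over all $\ell$ and even $j$. Let $F'$ be the same sum over odd $j$. The events within each sum are disjoint. Hence $EF^2\le M$ and $EF'^2\le M$, while $EF\cdot EF'=O(\mu)$.

Suppose $j$ is even, $j\le2M-2$, and $(j',\ell')$ is one of
\[
(j-1,\ell),\qquad(j+1,\ell),\qquad(j-1,\ell+1),\qquad(j+1,\ell-1),
\]
with $0\le\ell'\le L$. Then $A(j,\ell)\cup A(j',\ell')$ consists of $\ell+\ell'+2$ consecutive integers. So (\ref{eq4.1}), with $p=q$, gives
\[
\frac{P(E(j,\ell)\cap E(j',\ell'))}{(w_\ell w_{\ell'})^{1/2}}
\ge\frac{e^{-O(\mu)}\mu(1-q)^2q^{\ell+\ell'+1}}{(w_\ell w_{\ell'})^{1/2}}
=\frac{e^{-O(\mu)}q}{(1+q)^2}\,\kappa^{(\ell+\ell')/2}.
\]
All other terms of $EFF'$ are nonnegative. Therefore
\[
\Cov(F,F')\ge(M-1)\frac{e^{-O(\mu)}q}{(1+q)^2}\ip v{J_\kappa v}-O(\mu).
\]
Since $\mu/q\to0$, it follows that
\[
\liminf\frac{\rho^*(X,n)}q\ge\frac{M-1}M\cdot\frac{\ip v{J_{\kappa_0}v}}{(1+q_*)^2}.
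\]
Let $M\to\infty$, and take the supremum over $L$ and $v$.
\end{proof}

\begin{lemma}\label{lm4.2}
For all $(a,\lambda,n)$, one has $\rho^*(X,n)>G$. Moreover, with $z:=q^2/\mu$ and an absolute implied constant,
\[
\rho^*(X,n)-G\ge\frac{q^3}{2\mu}\big(1-O(q+z)\big)\qquad\text{when $q+z$ is sufficiently small.}
\]
\end{lemma}

\begin{proof}
Put $W_j:=Z_j-\mu$ and $p:=q^2$. Consider the sums, over $1\le j\le M$,
\[
Y:=\sum W_{2j},\quad Q:=\sum W_{2j}W_{2j+2},\quad Y':=\sum W_{2j+1},\quad Q':=\sum W_{2j+1}W_{2j+3}.
\]
For linear combinations of these, write $[\,\cdot\,,\cdot\,]$ for the limit of $M^{-1}\Cov(\cdot,\cdot)$ as $M\to\infty$. By (\ref{eq2.2}), the joint cumulant of $W_{j_1},\dots,W_{j_k}$, for $k\ge2$, is $\mu q^{\max j_i-\min j_i}$. Summing geometric series gives
\begin{gather*}
[Y,Y]=\mu\,\frac{1+p}{1-p},\qquad[Y,Y']=\frac{2\mu q}{1-p}=G\,[Y,Y],\\
[Q,Y]=\frac{2\mu p}{1-p},\qquad[Q,Y']=\mu p\Big(1+\frac{2q}{1-p}\Big),\\
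[Q,Q]=\mu p\,\frac{1+p}{1-p}+\mu^2\Big(1+p^2+\frac{4p^2}{1-p^2}\Big).
\end{gather*}
The same formulas hold with primed and unprimed letters interchanged. Also $[Q,Q']\ge0$, because all the cumulants are nonnegative.

Let $c:=2p/(1+p)$, $\widetilde Q:=Q-cY$, and $\widetilde Q':=Q'-cY'$. Then
\begin{gather*}
[\widetilde Q,Y]=0,\qquad[\widetilde Q,Y']=\mu p(1-G),\\
[\widetilde Q,\widetilde Q]\le[Q,Q],\qquad[\widetilde Q,\widetilde Q']\ge-2c\,[Q,Y'].
\end{gather*}
For $t>0$, the limiting correlation of $Y+t\widetilde Q$ and $Y'+t\widetilde Q'$ is at most $\rho^*(X,n)$. Hence
\begin{equation}\label{eq4.2}
\rho^*(X,n)-G\ge\frac{2t\mu p(1-G)-t^2K}{[Y,Y]+t^2[\widetilde Q,\widetilde Q]},\qquad K:=G\,[Q,Q]+2c\,[Q,Y'].
\end{equation}
The right side is positive for small $t$. That proves the first assertion.

For small $q+z$, one has $[Q,Q]=\mu^2(1+O(q+z))$ and $K=2q\mu^2(1+O(q+z))$. Take $t:=q/(2\mu)$. The numerator in (\ref{eq4.2}) is then $\frac12q^3(1+O(q+z))$, and the denominator is $\mu(1+O(q+z))$. That proves the second assertion.
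\end{proof}

\section{Proofs of Theorems \ref{th1.2} and \ref{th1.3}}\label{sc5}

The first two steps below prove Theorem \ref{th1.2}. The last two prove Theorem \ref{th1.3}.

\textbf{Step 1.} \textit{The two limits.} Fix $a$ and $n$. As $\lambda\to0$, Lemma \ref{lm4.1} applies with $q_*=q$ and $\kappa_0=1$. It gives $\liminf\rho^*(X,n)\ge4q/(1+q)^2=R$. The opposite inequality is in (\ref{eq2.7}).

As $\lambda\to\infty$, the number $\chi$ stays fixed, $\delta\to0$, and $\beta\to R^2$. By (\ref{eq2.1}), $R^2<G$. So (\ref{eq3.5}) gives $\limsup\rho^*(X,n)\le G$. The opposite inequality is in Lemma \ref{lm4.2}.

\textbf{Step 2.} \textit{Strict monotonicity.} Suppose $0<\lambda_1<\lambda$, and put $\alpha:=\lambda_1/\lambda$. Write $X=X^{(1)}+X^{(2)}$, where the summands are independent Poisson INAR(1) processes with parameters $(a,\lambda_1)$ and $(a,\lambda-\lambda_1)$. Put $\rho:=\rho^*(X,n)$ and $\rho_1:=\rho^*(X^{(1)},n)$. By Lemma \ref{lm4.2} and (\ref{eq2.1}), both exceed $G$, and hence exceed $R^2$.

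Take finite $S,T$ with $\dist(S,T)\ge n$, and bounded $f,g$ such that $f(X_S)$ and $g(X_T)$ have variance $1$. With kernels and norms computed for $X$, put
\[
u_k:=\frac{\rho_1(\|f_k\|^2+\|g_k\|^2)-2\ip{f_k}{g_k}}{k!}.
\]
By (\ref{eq2.6}), for $k\ge2$,
\begin{equation}\label{eq5.1}
u_k\ge(\rho_1-R^2)\,\frac{\|f_k\|^2+\|g_k\|^2}{k!}\ge0 .
\end{equation}

Define $\tilde f(x):=Ef(x+X^{(2)}_S)$ and $\tilde g(x):=Eg(x+X^{(2)}_T)$. By (\ref{eq2.5}), the kernels of $\tilde f$ and $\tilde g$ for the process $X^{(1)}$ are again $f_k$ and $g_k$. The intensity for that process is $\alpha\nu$. So Lemma \ref{lm2.1} and the definition of $\rho_1$ give
\[
\sum_{k\ge1}\alpha^ku_k=\rho_1\big(\Var\tilde f(X^{(1)}_S)+\Var\tilde g(X^{(1)}_T)\big)-2\Cov\big(\tilde f(X^{(1)}_S),\tilde g(X^{(1)}_T)\big)\ge0 .
\]
Divide this by $\alpha$ and subtract it from $\sum_ku_k$. Using (\ref{eq5.1}), we obtain
\begin{align}
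2\rho_1-2\Cov(f(X_S),g(X_T))=\sum_{k\ge1}u_k&\ge\sum_{k\ge2}(1-\alpha^{k-1})u_k\nonumber\\
&\ge(1-\alpha)(\rho_1-R^2)\big(y(f)^2+y(g)^2\big).\label{eq5.2}
\end{align}

Now let $S,T,f,g$ vary so that the covariance tends to $\rho$. By (\ref{eq3.4}), the covariance is at most $G+(\chi\delta+\beta)(y(f)+y(g))$. Since $\rho>G$, the sum $y(f)+y(g)$ is eventually bounded away from zero. Hence (\ref{eq5.2}) gives $\rho_1>\rho$. Together with Step 1, this proves Theorem \ref{th1.2}.

\textbf{Step 3.} \textit{Proof of Theorem \ref{th1.3}(B).} Put $z:=q^2/\mu$. For small $q+z$ one has, with absolute implied constants,
\[
\chi^2=q^2(1+O(q)),\qquad\delta^2=z(1+O(q)),\qquad G-\beta=2q(1+O(q+z)).
\]
So (\ref{eq3.5}) gives $\rho^*(X,n)-G\le\frac12qz\,(1+O(q+z))$. Lemma \ref{lm4.2} is the matching lower bound. For fixed $a$ and $\lambda$, one has $z=O(q^2)$ and $G=2q-2q^3+O(q^5)$, which gives the stated expansion.

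\textbf{Step 4.} \textit{Proof of Theorem \ref{th1.3}(A).} It is enough to show that the ratio in the theorem tends to $1$ along every sequence of parameters with $q\to0$. Passing to a subsequence, we may assume that $\kappa\to\kappa_0\in[0,1]$.

If $\kappa_0=0$, then $z\to0$ and $\kappa\sim z$. Step 3 gives $\rho^*(X,n)-G\sim qz/2$, and Lemma \ref{lm2.4} gives $\Lambda(\kappa)-2\sim z/2$. So the ratio tends to $1$.

If $\kappa_0>0$, then $\mu=O(q^2)$. Lemmas \ref{lm3.2} and \ref{lm4.1} both apply, and give $\rho^*(X,n)/q\to\Lambda(\kappa_0)$. Also $G/q\to2$, and $\Lambda(\kappa)\to\Lambda(\kappa_0)>2$. Again the ratio tends to $1$. This proves Theorem \ref{th1.3}. \hfill$\square$

\section{Proof of Theorem \ref{th1.4}}\label{sc6}

Here $X$ is as in Theorem \ref{th1.4}. The assumption on $V$ implies that $\sigma^2<\infty$.

\textbf{Step 1.} \textit{The marginal law.} Let $v$ be the least possible value of $V$. The numbers of survivors at time $0$ from the earlier groups are independent and have summable means. Each of them takes both values $0$ and $1$ with positive probability. So their sum takes every value in $\overline\N$ with positive probability. Hence $\pi(x)>0$ exactly when $x\ge v$.

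For such $x$, put $\phi(x):=\pi(x-1)/\pi(x)-1$. Then $\cI=E\phi(X_0)^2$. For $h$ of at most linear growth, summation by parts gives
\begin{equation}\label{eq6.1}
E[h(X_0+1)-h(X_0)]=E[h(X_0)\phi(X_0)].
\end{equation}
In particular, $E\phi(X_0)=0$ and $\Cov(X_0,\phi(X_0))=1$. So $\sigma^2\cI\ge1$.

Suppose that equality holds. Then $\phi$ is affine. Since $\phi(v)=-1$, it follows that $X_0-v$ is Poisson, with mean $m>0$ say. The generating function of $X_0$ is then $\Phi(w)=w^ve^{m(w-1)}$. The generating function $\Psi$ of $V$ is entire, because $V$ is stochastically smaller than $X_0$. By stationarity, $\Phi(w)=\Phi(1-a+aw)\Psi(w)$ for all complex $w$. If $v>0$, the right side vanishes at $w=1-1/a$ and the left side does not. Hence $v=0$, and $\Psi(w)=e^{m(1-a)(w-1)}$. Thus $\sigma^2\cI>1$ unless $V$ is Poisson.

\textbf{Step 2.} \textit{Bounded test functions.} Let $h$ be bounded, with $\Var h(X_0)>0$. Given $X_0=x$, the variable $X_k$ is the sum of a binomial $(x,a^k)$ variable and an independent variable $W_k$, which counts the later arrivals still present. The law of $W_k$ does not depend on $x$, and it converges to $\pi$. The binomial variable equals $1$ with probability $xa^k+O(x^2a^{2k})$, and exceeds $1$ with probability $O(x^2a^{2k})$. Hence
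\[
E[h(X_k)\mid X_0=x]=Eh(W_k)+xa^kE[h(W_k+1)-h(W_k)]+O(x^2a^{2k}).
\]
By (\ref{eq6.1}), as $k\to\infty$,
\[
c_k:=\Cov(h(X_0),h(X_k))=a^k\big(\Cov(h(X_0),X_0)\,E[h(X_0)\phi(X_0)]+o(1)\big).
\]
For large $n$, the correlation of $\sum_{j=1}^Mh(X_{2jn})$ and $\sum_{j=1}^Mh(X_{(2j+1)n})$ converges, as $M\to\infty$, to
\[
\frac{2(c_n+c_{3n}+\cdots)}{c_0+2(c_{2n}+c_{4n}+\cdots)} .
\]
Therefore
\begin{equation}\label{eq6.2}
\liminf_{n\to\infty}a^{-n}\rho^*(X,n)\ge\frac{2\Cov(h(X_0),X_0)\,E[h(X_0)\phi(X_0)]}{\Var h(X_0)} .
\end{equation}

\textbf{Step 3.} \textit{The choice of $h$.} Suppose $\cI<\infty$. By approximation, (\ref{eq6.2}) extends to every nonconstant $h\in L^2(\pi)$. Take $h(x):=(x-EX_0)/\sigma+\phi(x)/\sqrt\cI$, and put $t:=1/(\sigma\sqrt\cI)$. The covariance, expectation and variance in (\ref{eq6.2}) are $\sigma(1+t)$, $\sqrt\cI(1+t)$ and $2(1+t)$. So the right side equals $\sigma\sqrt\cI(1+t)=1+\sigma\sqrt\cI$.

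Suppose instead that $\cI=\infty$. The functions $\phi_j:=\min(\phi,j)$ are bounded, and $E[\phi_j(X_0)\phi(X_0)]\ge\|\phi_j\|^2\to\infty$, with norms in $L^2(\pi)$. Choose a bounded $h_0$ with $\Cov(h_0(X_0),X_0)\ge2\sigma$, and take $h:=h_0+\phi_j/\|\phi_j\|$. The covariance in (\ref{eq6.2}) is at least $\sigma$, the variance stays bounded, and the expectation tends to $\infty$ with $j$. So the left side of (\ref{eq6.2}) is infinite.

This proves the lower bound. The last assertion of Theorem \ref{th1.4} follows from it, Step 1, and Theorem \ref{th1.3}(B). \hfill$\square$

\end{document}
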